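# A Direct Proof of the Test for Pareto Robust Optimality

Claude

*Autonomous unpublished manuscript*

**Abstract**

This note gives a short proof of the main theorem of Iancu and Trichakis on Pareto robustly optimal (PRO) solutions. For a linear objective with bounded polyhedral feasible and uncertainty sets, the theorem states that one linear program, built from any scenario in the relative interior of the uncertainty set, either certifies that a robustly optimal solution is PRO or returns a PRO solution that dominates it. We obtain both alternatives from one inequality involving three collinear scenarios. The proof uses no extreme points, duality or argument by contradiction, and it relies on no outside result about convex sets. Its ingredients are classical; the contribution is a shorter route to the theorem.

## 1 Introduction

Robust optimization (RO) ranks decisions by their worst-case performance. Two decisions can tie under this criterion even though one is never worse than the other, and is sometimes better. Iancu and Trichakis (2012) introduced Pareto robustly optimal (PRO) solutions to exclude the inferior decision in such a pair. Their main theorem shows that, for bounded polyhedral models with an uncertain linear objective, a single linear program (LP) both detects and repairs this inefficiency.

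The original proof first treats the case where the LP has value zero. It selects an extreme scenario at which domination is strict, invokes the representation of a relative interior point as a strictly positive convex combination of all extreme points, and derives a contradiction. When the value is positive, it sets up a second LP at the improved solution, derives a second contradiction, and appeals to the first case.

We reverse this order. Specifically:

(a) We show directly that *every* optimal solution of the LP yields a PRO solution, whatever the optimal value. The case of value zero is then the special case in which the zero vector is optimal, so neither the second LP nor the contradictions are needed.

(b) We replace the extreme point representation with one identity, which follows from the definition of relative interior and applies to any scenario.

(c) We record two by-products. The argument applies to arbitrary feasible and uncertainty sets, provided that the chosen scenario is a relative interior point and the test problem attains its optimum. It also bounds the inefficiency that remains when the test is solved inexactly.

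### 1.1 Literature review

The theorem, including its statement and the form of the LP, is due to Iancu and Trichakis (2012, Theorem 1). The closest later work we know of is Adelhütte et al. (2022), who extend the theory to Euclidean spaces with affine uncertainty. As we recall it, their proof already replaces the representation by all extreme points with a segment through the interior scenario. It still passes to an extreme scenario that maximizes the gain over a compact set, and it argues by contradiction separately for the tested solution and for the improved one. Our proof removes these steps, so the gain over theirs is more modest than the gain over the original. Bertsimas et al. (2022) study the adaptive setting, and use relative interior scenarios to prove the existence of PRO solutions for a class of nonlinear problems.

Both ideas that we use have a longer history. Extending a segment beyond a relative interior point is standard in convex analysis (Rockafellar 1970, Theorem 6.4), and Magnanti and Wong (1981) used it to show that Benders cuts selected at a core point are undominated. The principle that optimizing over all improvements of a given point yields an efficient point underlies the tests of Ecker and Kouada (1975) and Benson (1978) for finitely many objectives. We claim neither idea as new.

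Our descriptions of the arguments in Adelhütte et al. (2022) and in the older works are from memory, and have not been rechecked against those texts. None of the proofs below depends on them.

### 1.2 Notation

The $i$th unit vector is $e_i$. The convex and affine hulls of $S\subset\mathbb{R}^n$ are $\operatorname{conv}(S)$ and $\operatorname{aff}(S)$. A point $s\in S$ belongs to the relative interior $\operatorname{ri}(S)$ if all points of $\operatorname{aff}(S)$ sufficiently close to $s$ lie in $S$. The dual cone of $S$ is

$$S^*=\{y\in\mathbb{R}^n : s^Ty\ge 0,\ \forall s\in S\}.$$

It contains $0$ and is closed under addition.

## 2 Pareto Robustly Optimal Solutions

Let the feasible set $X\subset\mathbb{R}^n$ and the uncertainty set $U\subset\mathbb{R}^n$ be nonempty bounded polyhedra. The RO problem is

$$\underset{x\in X}{\text{maximize}}\quad \min_{p\in U}\ p^Tx. \tag{1}$$

Its optimal solutions are called *robustly optimal*, and form the set $X^{\mathrm{RO}}$. The elements of $U$ are called *scenarios*. Note that $x'-x\in U^*$ says exactly that $x'$ is at least as good as $x$ in every scenario. In particular, if $x\in X^{\mathrm{RO}}$, $x'\in X$ and $x'-x\in U^*$, then $x'\in X^{\mathrm{RO}}$.

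**Definition 1** (Iancu and Trichakis 2012). *A point $x'\in X$ Pareto dominates $x\in X$ if $x'-x\in U^*$ and $p^T(x'-x)>0$ for some $p\in U$. A point of $X^{\mathrm{RO}}$ that no point of $X$ Pareto dominates is Pareto robustly optimal (PRO). The set of these points is $X^{\mathrm{PRO}}$.*

**Example 1.** *Let $X=\{0\}\times[0,1]$ and $U=\operatorname{conv}(\{e_1,e_2\})$. Every feasible point has worst-case value zero, so $X^{\mathrm{RO}}=X$. However, $e_2$ Pareto dominates every other feasible point, so $X^{\mathrm{PRO}}=\{e_2\}$.*

## 3 Finding PRO Solutions

We now state and prove the theorem in full.

**Theorem 1** (Iancu and Trichakis 2012). *Let $X$ and $U$ be nonempty bounded polyhedra. Fix any $x\in X^{\mathrm{RO}}$ and any $\bar p\in\operatorname{ri}(U)$, and consider*

$$
\begin{aligned}
\underset{y}{\text{maximize}}\quad & \bar p^Ty\\
\text{subject to}\quad & y\in U^*,\quad x+y\in X.
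\end{aligned}
\tag{2}
$$

*The optimal value is nonnegative. If it is zero, then $x\in X^{\mathrm{PRO}}$. If it is positive, then for every optimal solution $y^\star$, the point $\bar x=x+y^\star$ Pareto dominates $x$ and belongs to $X^{\mathrm{PRO}}$.*

*Proof of Theorem 1.* The feasible set of (2) is compact and contains $0$, so the optimal value is attained and nonnegative. Let $y^\star$ be any optimal solution. Since $y^\star\in U^*$, the point $\bar x=x+y^\star$ is robustly optimal.

Take any $w\in U^*$ with $\bar x+w\in X$. Then $y^\star+w$ is feasible in (2), so $\bar p^Tw\le 0$. For any $p\in U$, the point $q=\bar p+\epsilon(\bar p-p)$ lies in $\operatorname{aff}(U)$, and hence in $U$ for small $\epsilon>0$. Therefore,

$$\epsilon\,p^Tw=(1+\epsilon)\underbrace{\bar p^Tw}_{\le 0}-\underbrace{q^Tw}_{\ge 0}\le 0. \tag{3}$$

Thus $\bar x+w$ improves on $\bar x$ in no scenario, which proves that $\bar x\in X^{\mathrm{PRO}}$.

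If the optimal value is zero, we may take $y^\star=0$, so $x\in X^{\mathrm{PRO}}$. If it is positive, then $y^\star\in U^*$ and $\bar p^Ty^\star>0$, so $\bar x$ Pareto dominates $x$. $\square$

Inequality (3) has a simple reading. The scenarios $p$, $\bar p$ and $q$ lie on a line, in that order. A change of decision that gained at $p$ without gaining at $\bar p$ would have to lose at $q$. Since $p$ is arbitrary, there is no need to locate a most favorable scenario or an extreme one.

The hypothesis $\bar p\in\operatorname{ri}(U)$ is used once, to place $q$ in $U$, and it cannot be dropped. In Example 1, with the boundary scenario $\bar p=e_1$, Problem (2) has value zero at $x=0$, although this point is not PRO.

Iancu and Trichakis state the following consequence as their Corollary 1, and omit its proof as analogous to that of the theorem. It can be read off from the theorem itself.

**Corollary 1.** *For $X$ and $U$ as in Theorem 1 and $\bar p\in\operatorname{ri}(U)$, every maximizer of $\bar p^Tx$ over $X^{\mathrm{RO}}$ is PRO.*

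*Proof of Corollary 1.* Let $x$ be a maximizer. Every $y$ that is feasible in (2) satisfies $x+y\in X^{\mathrm{RO}}$, and hence $\bar p^Ty\le 0$. The optimal value of (2) is therefore zero, and Theorem 1 applies. $\square$

## 4 Generalizations

This section records two further consequences of the proof. Neither is needed for Theorem 1.

### 4.1 Arbitrary Feasible and Uncertainty Sets

The assumption that $X$ and $U$ are bounded polyhedra served only to ensure that optima are attained. For arbitrary sets, we replace the minimum in (1) with an infimum and keep Definition 1.

**Proposition 1.** *Let $X,U\subset\mathbb{R}^n$ be arbitrary sets, $x\in X^{\mathrm{RO}}$ and $\bar p\in\operatorname{ri}(U)$. If Problem (2) has an optimal solution, then all the conclusions of Theorem 1 hold. An optimal solution exists whenever $X$ is compact or the supremum in (2) is zero.*

*Proof of Proposition 1.* The vector $0$ is feasible, and it is optimal if the supremum is zero. If $X$ is compact, then so is the feasible set of (2), because $U^*$ is an intersection of closed half-spaces. The proof of Theorem 1 applies unchanged from its second sentence onward. $\square$

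This covers, for instance, bounded mixed-integer polyhedral feasible sets, which Iancu and Trichakis discuss in their Section 4.2, and ellipsoidal uncertainty with compact $X$. Extensions beyond polyhedra are already due to Adelhütte et al. (2022). The point here is that they need no additional argument.

### 4.2 Inexact Solutions

In practice, Problem (2) is solved only up to a tolerance. The identity in (3) controls the effect of this error.

**Proposition 2.** *In the setting of Theorem 1, let $y$ be feasible in (2), with objective value within $\delta\ge 0$ of the optimum. Suppose that $\epsilon>0$ satisfies $\bar p+\epsilon(\bar p-p)\in U$ for all $p\in U$. Then every $w\in U^*$ with $x+y+w\in X$ satisfies*

$$p^Tw\le\Big(1+\frac1\epsilon\Big)\delta,\quad\forall p\in U.$$

*Proof of Proposition 2.* Since $y+w$ is feasible in (2), we have $\bar p^Tw\le\delta$. The identity in (3) then gives $\epsilon\,p^Tw\le(1+\epsilon)\delta$. $\square$

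Such an $\epsilon$ exists because $U$ is bounded and $\bar p\in\operatorname{ri}(U)$. If $U$ is symmetric about $\bar p$, we may take $\epsilon=1$, and no solution that dominates $x+y$ gains more than $2\delta$ in any scenario. This bound is attained in Example 1, with $\bar p=(e_1+e_2)/2$, $x=y=0$, $\delta=1/2$ and $p=w=e_2$.

## 5 Conclusions

We proved the theorem of Iancu and Trichakis from two observations. First, any further improvement of an optimal solution of the test is itself feasible in the test, so it cannot gain at the chosen scenario. Second, an improvement that does not gain at a relative interior scenario gains nowhere. Applied once to an arbitrary optimal solution, these observations give both alternatives of the theorem.
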